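# On Nearly Optimal Generalization Bounds of Symbolic Regression with Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic regression (SR) with genetic programming (GP) fits both the structure and the constants of an expression tree. A recent generalization bound charges $RG\sqrt{s/m}$ for fitting the constants, where $s$ is the tree size, $m$ the sample size, $R$ the parameter radius, and $G$ the worst-case sensitivity. For common operator sets $G$ is exponential in $s$, so even a bound logarithmic in $G$ requires $s^2$ samples. In this work, we remove the sensitivity assumption for a class of piecewise analytic operators that includes the usual elementary functions. Each constant costs only $O(\log\Lambda+\log s\cdot\log(s\log V))$ for the usual losses. Here $V$ bounds the intermediate values on the training data, and $\Lambda$ measures the nesting of non-monotone operators. Trees with monotone unary operators thus need a nearly linear number of samples at any depth. A lower bound matches our estimate up to a constant factor when leaves may share constants, and up to a factor $\log s$ otherwise. The main tool is a depth-independent rational approximation theorem for expression trees.

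**Keywords:** Symbolic regression · Genetic programming · Generalization bound · Rational approximation.

## 1 Introduction

Symbolic regression (SR) explains data by a closed-form expression. In the approach based on genetic programming (GP) [14], an evolutionary search proposes expression trees, and a numerical optimizer tunes the constants at their leaves [13]. Both stages use the same sample. This raises a basic question: how many examples are needed before the training error of every tree with $s$ nodes can be trusted?

Nomura, Hamano, and Ono [19] gave an answer that separates the two stages. Suppose that the constants lie in a ball of radius $R$, and that every admissible tree is bounded by $B$ and is $G$-Lipschitz in its constants. They proved that, with probability $1-\delta$, the generalization gap is at most a constant times

$$
RG\sqrt{\frac sm}+B\sqrt{\frac{\log|\mathcal T_{s,D}|}{m}}+\sqrt{\frac{\log(1/\delta)}{m}},\tag{1}
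$$

where $\mathcal T_{s,D}$ is the set of structures of size at most $s$ and depth at most $D$. However, $G$ and $B$ depend on $s$. The tree $c\times\prod_{i=1}^n(x_1+x_1)$ has $4n+1$ nodes, logarithmic depth, and sensitivity $2^n$ at $x_1=1$. With addition and multiplication alone, (1) therefore needs exponentially many samples.

Several other estimates are available. Kocabay, Akkuş, and Yalçın [11] use contraction inequalities and obtain a bound exponential in the depth. The standard covering argument for Lipschitz parametrizations (see, e.g., [15]) replaces $RG$ by $\sqrt{\log(2+RG)}$, which still requires order $s^2$ samples. The Karpinski–Macintyre bound for Pfaffian operators [9] needs no restriction on magnitudes but is of order $s^4$; VC bounds for such operators have been used in GP [1]. Sign-pattern counting is nearly optimal for purely arithmetic trees [8], but its extension to piecewise linear networks pays a factor of the depth [2]. To our knowledge, no nearly linear bound was known for deep trees over, say, $\{+,-,\times,\tanh\}$.

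In this paper, we prove such a bound. For the usual operators and losses, we replace the first term of (1) by

$$
\sqrt{\frac{p\,\big(\log\Lambda+\log s\cdot\log(s\log V)\big)}{m}}
$$

and remove $B$ from the second term. Here $p\le s$ is the number of constants, and $V$ bounds the intermediate values of the fitted expression on the training inputs only. The *fold number* $\Lambda$ equals $1$ for every tree over $\{+,-,\times,\div,\exp,\log,\sqrt{\cdot},\tanh\}$, however deep. We also show that the terms $\log\Lambda$ and $\log^2s$ are both necessary in our theorem.

The proof approximates a tree by a rational function and counts sign patterns as in [8]. Rational approximation of individual gates is classical [17,20], but composing the approximants makes the degree exponential in the depth. Telgarsky [23] showed that this is unavoidable for networks. For trees we avoid it by adapting Brent's restructuring of arithmetic expressions [3]. Brent uses the fact that an arithmetic expression is a Möbius function of each leaf, which fails for transcendental operators. Our new step is a substitute for this fact. We re-interpolate the dependence on one leaf at a short list of points, which we compute by running the expression backwards.

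Section 2 describes the setting, and Section 3 states the results. Section 4 contains the proofs. Section 5 relates the bound to design choices in GP, and Section 6 concludes.

## 2 Setup

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 2.1 Data, Risks, and Loss

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$. We write

$$
L(f)=\mathbb E[\ell(f(x),y)],\qquad \widehat L_S(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).
$$

We fix a *range* $V\ge4$.

**Definition 1 (Loss and its variation).** The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction, as in [19]. We let $W\ge2$ be an upper bound, valid for all $y$, on the total variation of $\ell(\cdot,y)$ over $[-2V,2V]$.

One can always take $W=4V$. One can take $W=2$ if the loss is *unimodal*, that is, first nonincreasing and then nondecreasing in the prediction. Clipped absolute and squared errors are unimodal.

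### 2.2 Expression-tree Structures

A structure $T$ is a rooted ordered tree. Its internal nodes carry one of $+,-,\times,\div$ or a unary operator. Its leaves carry input variables, fixed constants, or learnable constants. Partial operators are extended to total Borel functions in any way, so all protection conventions are allowed.

A structure may *tie* several leaves to the same learnable constant. We write $p(T)$ for the number of distinct learnable constants and $f_{T,\theta}$ for the predictor with $\theta\in\mathbb R^{p(T)}$. The value at node $v$ is $u_v=u_v(\theta,x)$.

### 2.3 Budgets and the Union Class

Let $s\ge2$. Following [19], $\mathcal T_{s,D}$ consists of the structures without ties that have at most $s$ nodes and depth at most $D$. The class $\mathcal F_{s,D}(R)$ consists of their predictors with $\|\theta\|_2\le R$. If there are $\Sigma$ operator and leaf symbols, prefix notation gives $\log|\mathcal T_{s,D}|\le s\log(\Sigma+1)$.

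### 2.4 Assumptions

Our assumption concerns single operators, and no condition is placed on their compositions. Put $\zeta=V^{-2}$, and let $U^+$ be the open $\zeta$-neighborhood of $U\subseteq\mathbb R$. Let $\mathbb D(a,r)$ denote an open complex disc. *Univalent* means holomorphic and injective.

An interval $I=(a-r,a+r)$ is *conformal* for an operator $o$ if $o|_I$ has a univalent extension to $\mathbb D(a,2r)$. It is *$k$-flat* if $o$ oscillates by at most $2^{-k}$ on it.

**Definition 2 (Tame operators).** Fix an integer $N\ge2$. Each unary operator $o$ comes with a *window* $U_o\subseteq[-V,V]$, a nonempty union of at most $N$ closed intervals. It is *tame with valency $\nu_o$* if the following hold.

1. On each component of $U_o^+$, it is bounded by $V^4$ and is $V^4$-Lipschitz.
2. For every integer $k\ge\log_2V$, the set $U_o^+$ is, up to finitely many points, a disjoint union of open intervals that are $k$-flat or conformal. They can be divided into $\nu_o$ groups of at most $Nk$ intervals, so that in each group $o$ is injective on the union of the intervals that are not $k$-flat.

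**Proposition 1 (Standard operators).** *The following operators are tame, with an absolute constant $N$.*

| Operator | Window | Valency |
|---|---|---|
| $\tanh$, sigmoid, $\arctan$, ReLU, $\varrho(u)=\max(u,u/2)$ | $[-V,V]$ | $1$ |
| $\exp$ | $[-V,\log V]$ | $1$ |
| $\log$, $\sqrt{\cdot}$ | $[1/V,V]$ | $1$ |
| $\lvert u\rvert$, $u^2$ | $[-V,V]$ | $2$ |
| $\log\lvert u\rvert$, $\sqrt{\lvert u\rvert}$ | $1/V\le\lvert u\rvert\le V$ | $2$ |
| $\sin$, $\cos$ | $[-\alpha,\alpha]$ with $1\le\alpha\le V$ | $\lceil\alpha\rceil+2$ |

*Proof.* Condition 1 is immediate. Subintervals of conformal intervals are conformal, so the partitions below may be intersected with $U_o^+$.

Cut the piecewise linear operators at $0$. For $\exp$, $\tanh$, and the sigmoid, unit intervals are conformal, and the parts of $U_o^+$ outside $[-k-1,k+1]$ are $k$-flat.

The functions $\log$, $\sqrt{\cdot}$, $u^2$, and $\arctan$ are univalent on the right half-plane, so every interval $(t,2t)$ is conformal. Use $O(k)$ such intervals and, where needed, their mirror images. For $u^2$ and $\arctan$, add the $k$-flat interval $|u|<2^{-k-1}$.

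For $\sin$ and $\cos$, use one group per interval of monotonicity. Since $\cos$ is univalent on $0<\operatorname{Re}z<\pi$, it suffices to subdivide dyadically towards both ends, stopping at distance $2^{-k}$. ∎

**Definition 3 (Fold number and exceptional inputs).** Binary operators have valency $1$. The *fold number* $\Lambda(T)$ is the largest product of valencies along a root-to-leaf path.

The window $U_v$ of a node $v$ is $U_o$ if its parent is the unary operator $o$. It is $\{1/V\le|u|\le V\}$ if $v$ is a denominator, and $[-V,V]$ otherwise. An input $x$ is *exceptional* for $(T,\theta)$ if $u_v\notin U_v$ for some $v$. The fraction of exceptional training inputs is denoted by $\widehat E_S(T,\theta)$.

## 3 Main Result

The following theorem keeps the separation into constant fitting and structure selection. It assumes neither a parameter radius, nor a sensitivity bound, nor bounded predictions.

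**Theorem 1 (Sensitivity-free generalization bound).** *Assume that the loss is as in Definition 1 and that the unary operators are tame. Let $\mathcal T$ be a finite set of structures with at most $s$ nodes, for example $\mathcal T_{s,D}$. Define*

$$
\Gamma(T)=\log\Lambda(T)+\log s\cdot\log(sN\log V)+\log W .
$$

*For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $T\in\mathcal T$ and all $\theta\in\mathbb R^{p(T)}$ satisfy*

$$
L(f_{T,\theta})\le\widehat L_S(f_{T,\theta})+\widehat E_S(T,\theta)+C\sqrt{\frac{p(T)\,\Gamma(T)}{m}}+\sqrt{\frac{\log|\mathcal T|+\log(1/\delta)}{2m}}.\tag{2}
$$

The term $\widehat E_S$ is found by evaluating the fitted expression once on the training set. In the next two cases it vanishes on the whole class.

**Corollary 1 (Uniform bounds).** *Let the binary operators be $+,-,\times$.*

*(a) Let the unary operators be any of those in Proposition 1 other than logarithms and square roots. If $\mathcal F_{s,D}(R)$ is bounded by $B$, as assumed in [19], then (2) holds on this class with $V=\alpha=\max(B,4)$ and $\widehat E_S=0$.*

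*(b) Let the unary operators be among $\tanh$, sigmoid, $\arctan$, ReLU, $\varrho$, and $|\cdot|$, and let the loss be unimodal. Suppose that all input coordinates and constants have modulus at most $R$, where $R\ge2$. With probability at least $1-\delta$, all such predictors with $T\in\mathcal T_{s,D}$ satisfy*

$$
L(f_{T,\theta})\le\widehat L_S(f_{T,\theta})+C\sqrt{\frac{s\big(D_T+\log s\cdot\log(s\log R)+\log\Sigma\big)+\log(1/\delta)}{m}},
$$

*where $D_T\le D$ is the largest number of absolute values on a root-to-leaf path of $T$.*

Thus $O(s\log^2s)$ samples suffice for a constant gap over $\{+,-,\times,\tanh\}$, at any depth, when $d$ and $\log R$ are polynomial in $s$. The next theorem shows how little room remains.

**Theorem 2 (Lower bound).** *Let $\ell(a,y)=\min(1,|a-y|)$, and let $p\ge1$ and $j,k,n\ge0$ be integers. There is a structure $T$ over $\{+,-,\times,\varrho,|\cdot|\}$ with $p$ input variables, size $O(2^k(p+2^j)+n)$, and $\Lambda(T)=2^n$. It has $p$ learnable constants, each occurring at $2^k$ leaves. For a suitable distribution and all $m\ge p(jk+n+1)$,*

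$$
\mathbb E\sup_{\theta\in[0,1]^p}\big(L(f_{T,\theta})-\widehat L_S(f_{T,\theta})\big)\ge\frac1{12}\sqrt{\frac{p(jk+n+1)}{m}}.
$$

*For these $\theta$, all node values on the support have modulus at most $2^{j+2}$. If $k=0$, the depth is $O(1+\log p+n)$.*

For large $s$, three choices are of interest.

- **Tied constants.** Take $j=k=\lfloor\frac13\log_2s\rfloor$, $p\le\sqrt s$, $n\le cs$, and $V=s$. The numerator is of order $p(\log\Lambda+\log^2s)\asymp p\,\Gamma$. Hence the constant-fitting term of (2) is attained up to a constant factor.
- **No ties and no folds.** Take $k=1$, $n=0$, and $p\asymp2^j\asymp s$. Untying the constants and making the fixed ones learnable only enlarges the class. Hence $\Omega(s\log s)$ samples are needed for uniform convergence, against the $O(s\log^2s)$ of Corollary 1(b).
- **No ties, with folds.** Take $j=k=0$, $p\asymp s$, and $n\asymp D$. For $\log^2s\le D\le s$, $d=s$, and $R=2$, the sample complexity of uniform convergence to accuracy $\varepsilon\le c$ in Corollary 1(b) is $\Theta(sD/\varepsilon^2)$.

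## 4 Proof

The argument has three steps. Sections 4.1 and 4.2 approximate a single path of a tree by a rational function of low degree. Section 4.3 extends this to whole trees. Section 4.4 turns the degree bound into a bound on Rademacher complexity. Theorems 1 and 2 are then proved in Sections 4.5 and 4.6.

We use Koebe's theorems [7, Chapter 2]. If $F$ is univalent on $\mathbb D(a,r)$ and $0<t=|z-a|/r<1$, then

$$
\frac1{(1+t)^2}\le\frac{|F(z)-F(a)|}{|F'(a)||z-a|}\le\frac1{(1-t)^2},\qquad
\frac{1-t}{(1+t)^3}\le\frac{|F'(z)|}{|F'(a)|}\le\frac{1+t}{(1-t)^3}.\tag{3}
$$

Moreover, the image of $F$ contains $\mathbb D(F(a),r|F'(a)|/4)$.

### 4.1 Formulas and Rational Approximants

We first work with a class of operators that is closed under taking inverse branches. Fix integers $s\ge2$ and $b\ge16$, and put $c_0=1/324$.

**Definition 4 (Gates).** A *$b$-gate* of valency $\nu\le2^b$ is a function $\phi$ on a disjoint union of bounded open intervals, called *pieces*. The pieces are divided into $\nu$ groups of at most $b$ each, and the following hold.

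1. On each piece $I$, the function is either constant or a diffeomorphism onto an interval $I'$ with $2^{-b}\le|\phi'|\le2^b$.
2. In the latter case, $\phi$ continues univalently to $\mathbb D(u,c_0\operatorname{dist}(u,\partial I))$ for each $u\in I$. Its inverse has the same property on $I'$.
3. It is injective on the union of the nonconstant pieces of each group.

Inverting $\phi$ on the nonconstant pieces of one group gives a $b$-gate of valency $1$.

A *formula* is a tree with at most $s$ operator nodes, labeled by $+,-,\times,\div$ or gates, and with distinct variables at its leaves. Its fold number is defined as before. An assignment of the variables is *$b$-regular* if the evaluation is defined and

- all node values have modulus at most $2^b$;
- all operands of $\times$ and $\div$ have modulus at least $2^{-b}$;
- the argument of each gate is at distance at least $2^{-b}$ from the ends of its piece.

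By a *rational function* we mean a quotient of real polynomials whose denominator is positive at all real points. Its degree $\deg_y$ in a variable $y$ is the larger of the two degrees in $y$. Clearing denominators shows that such functions are closed under composition, with

$$
\deg_y g_0(g_1,\dots,g_n)\le\sum_i\deg_i(g_0)\,\deg_y(g_i).\tag{4}
$$

A *$b$-approximant* of a formula is a rational function within $2^{-sb}$ of it at every $b$-regular point. If $b'\ge b$, then $b$-gates are $b'$-gates and $b'$-approximants are $b$-approximants.

**Lemma 1 (Substitution).** *Partition the operator nodes of a formula with $b$-gates into connected parts. Replace each part by a $b'$-approximant, where $b'\ge7b$. The composite has error at most $2^{5sb-sb'}$ at every $b$-regular point.*

*Proof.* Let $\eta=2^{-sb'}$. Within distance $2^{-b-1}$ of $b$-regular arguments, every operator is $2^{4b}$-Lipschitz in the maximum norm. Evaluate from the leaves upwards with the exact operators. At the top of each part, overwrite the value by that of the approximant at the current inputs of the part.

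We claim that the deviation at height $t\le s$ is at most $2^{5bt}\eta$, which is below $2^{-b-1}$. If this holds at smaller heights, the deviation before overwriting is at most $2^{4b}2^{5b(t-1)}\eta$. The part is therefore evaluated at a $(b+1)$-regular point, and overwriting adds at most $\eta$. The claim follows by induction. ∎

### 4.2 Complexity of a Chain

A *chain* is a formula whose operator nodes, called *links*, lie on one root-to-leaf path. It has an *input* $u$ at the bottom, and each binary link $j$ has a *side variable* $w_j$. It computes

$$
u_0=u,\qquad u_j=\psi_j(u_{j-1}),\qquad \Phi(w,u)=u_n .
$$

The empty chain is the identity. The fold number $\Lambda$ is the product of the valencies $\nu_j$ of the links.

The inverse of a binary link is a binary link with the same side variable. An *inverse chain of order $j$* applies $\psi_j^{-1},\dots,\psi_1^{-1}$ in turn, with one group chosen for each gate. There are $\nu_1\cdots\nu_j$ of them, and each has fold number $1$.

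The next lemma shows that inverse chains locate every regular input to within a small fraction of a radius of analyticity. Controlling distortion along an orbit in this way is a standard device in one-dimensional dynamics [4].

**Lemma 2 (Anchors).** *For a chain with $b$-gates, there is a list of at most $Cs^2b^2\Lambda$ pairs $(\Psi,\gamma)$, with $\Psi$ an inverse chain and $\gamma\in\mathbb R$, having the following property. For every $b$-regular $(w,u)$ there is $r\in[2^{-5sb},2^b]$ such that:*

1. *The point $(w,z)$ is $(b+1)$-regular for real $z$ with $|z-u|<r$, and $\Phi(w,\cdot)$ continues holomorphically to $\mathbb D(u,r)$ with modulus at most $2^{b+1}$.*
2. *For some listed pair, $(w,\gamma)$ is $3b$-regular for $\Psi$ and $|\Psi(w,\gamma)-u|\le r/1000$.*

*Proof.* For $0\le j\le n$, let $Z_j$ consist of $\pm2^{b+1}$, together with $0$ if link $j+1$ is $\times$ or $\div$, and with all endpoints of pieces if it is a gate. Put $\tau=c_0/(100s)$ and

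$$
Y_j=\big\{z\pm\rho:\ z\in Z_j,\ \ \rho=2^{-b}(1+\tau/2000)^i\le2^{b+1},\ \ i=0,1,\dots\big\}.
$$

Then $|Y_j|\le Csb^2\nu_{j+1}$, where $\nu_{n+1}=1$. List all pairs with $\Psi$ of order $j$ and $\gamma\in Y_j$. This list has the stated size.

Fix a $b$-regular $(w,u)$, and set

$$
\sigma_j=\operatorname{dist}(u_j,Z_j),\qquad\lambda_j=\Big|\frac{\partial u_j}{\partial u}\Big|,\qquad r=\tau\min_{j:\lambda_j>0}\frac{\sigma_j}{\lambda_j}.
$$

We have $2^{-b}\le\sigma_j\le2^{b+1}$, $\lambda_0=1$, $\lambda_j\le2^{3bj}$, and $\tau\ge2^{-sb}$. Hence $r$ lies in the stated range.

On $\mathbb D(u_j,c_0\sigma_j)$, link $j+1$ is constant or univalent. Put $t=1/(50s)$. We claim that the value $u_j(z)$ at input $z$ continues to $\mathbb D(u,r)$, with

$$
(1+t)^{-2j}\lambda_j|z-u|\le|u_j(z)-u_j|\le(1-t)^{-2j}\lambda_j|z-u|.\tag{5}
$$

Both prefactors lie in $[1/2,2]$. Thus (5) for $j$ gives $|u_j(z)-u_j|\le2\tau\sigma_j=tc_0\sigma_j$, and (3) then gives (5) for $j+1$. If the link is constant, all three terms for $j+1$ vanish. The bound $2\tau\sigma_j$ also proves assertion 1.

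Now let $j$ attain the minimum defining $r$. Since $\lambda_j>0$, the first $j$ links are injective on their discs. So $z\mapsto u_j(z)$ is strictly monotone on $(u-r,u+r)$. By (5), the image of the interval $|z-u|\le r/1000$ contains every point within $\tau\sigma_j/2000$ of $u_j$. Some $\gamma\in Y_j$ is this close to $u_j$. Hence $\gamma=u_j(a)$ for some $a$ with $|a-u|\le r/1000$.

Let $\Psi$ use the groups visited by the evaluation at $a$. It maps $\gamma$ to $a$ through the same values in reverse order. In the $(b+1)$-regular evaluation at $a$, every product and quotient has modulus at least $2^{-2b-2}$. The output of each of these gates is at distance at least $2^{-2b-1}$ from the ends of its image piece. Therefore $(w,\gamma)$ is $3b$-regular for $\Psi$. ∎

We do not know which anchor is near $u$, and the others may be meaningless. We handle this with inverse-distance weights in the manner of Shepard [21].

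Fix integers $J,K\ge1$, a list of $A$ real anchors, and a function $g:\mathbb R\to[-H,H]$. For each anchor $a$ and each power of two $\rho\in[2^{-J},2^J]$, let $P_{a,\rho}$ be the polynomial of degree at most $K$ that interpolates $g$ at the points $a+\rho i/K$, $0\le i\le K$. Define

$$
\omega_{a,\rho}(u)=\Big(\frac{\rho}{\rho^2+(u-a)^2}\Big)^K,\qquad
\mathcal Ig(u)=\frac{\sum_{a,\rho}\omega_{a,\rho}(u)P_{a,\rho}(u)}{\sum_{a,\rho}\omega_{a,\rho}(u)}.\tag{6}
$$

By Lagrange's formula, this is a rational function of $u$, the anchors, and the sampled values of $g$. It has $O(AJK)$ arguments and degree $O(AJK)$ in each.

**Lemma 3 (Re-interpolation).** *Let $u\in\mathbb R$ and $500\cdot2^{-J}\le r\le2^J$. Let $F$ be holomorphic on $\mathbb D(u,r)$ with $|F|\le H$. Suppose that $|g-F|\le\eta$ on $(u-r,u+r)$ and that some anchor is within $r/500$ of $u$. Then*

$$
|\mathcal Ig(u)-F(u)|\le A(2J+1)\big(44^K\eta+3H2^{-K}\big).
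$$

*Proof.* Let $\Pi$ be the Taylor polynomial of $F$ at $u$ of degree $K-1$. For every real $z$,

$$
|g(z)-\Pi(z)|\le\eta+3H(2|z-u|/r)^K .
$$

For $|z-u|\le r/2$, this follows from Cauchy's estimates for the tail of the series. Otherwise it follows from $|g|\le H$ and $|\Pi(z)|\le2H(2|z-u|/r)^K$.

Fix $(a,\rho)$ and put $h=(\rho^2+(u-a)^2)^{1/2}$. The interpolation points are within $2h$ of $u$. So the absolute values of the Lagrange basis polynomials at $u$ sum to at most

$$
\sum_{i=0}^K\frac{(2hK/\rho)^K}{i!\,(K-i)!}\le(11h/\rho)^K .
$$

Interpolation reproduces $\Pi$, and $\Pi(u)=F(u)$. Hence

$$
\omega_{a,\rho}(u)\,|P_{a,\rho}(u)-F(u)|\le11^K\big(\eta h^{-K}+3H(4/r)^K\big).\tag{7}
$$

Let $h_*=\max\{2^{-J},\min_a|u-a|\}$, so that $h_*\le r/500$. Every pair has $h\ge h_*$. The nearest anchor, with $\rho\in[h_*,2h_*)$, has weight at least $(4h_*)^{-K}$. Summing (7) and dividing by this weight gives the claim, since $176h_*/r\le1/2$. ∎

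**Lemma 4 (Degree of a chain).** *There is $M$, depending only on $s$ and $b$ and satisfying $2\le M\le(sb)^C$, with the following property. Give the links of a chain with $b$-gates positive integer weights $\mu_j$ whose sum is at most $\mu\le s$. Then the chain has a $b$-approximant with*

$$
\deg_u\le M\Lambda,\qquad \deg_{w_j}\le M^{\log_2(2\mu/\mu_j)}\Lambda^{28}.
$$

*Proof.* We choose absolute integer constants $C_1$, $\kappa$, $C_2$ below, in this order. Put

$$
t_0=\lfloor\log_2s\rfloor+1,\qquad b_t=\kappa^{t_0-t}b,\qquad M_0=C_2s^4b_0^4,\qquad e_j=\lfloor\log_2\mu_j\rfloor .
$$

Then $M_0\le(sb)^C$. We prove by induction on $t\le t_0$ that every chain with $b$-gates and total weight less than $2^t$ has a $b_t$-approximant with

$$
\deg_u\le M_0\Lambda,\qquad\deg_{w_j}\le M_0^{14(t-e_j)}\Lambda^{28}.\tag{8}
$$

The lemma follows with $t=\lfloor\log_2\mu\rfloor+1$ and $M=M_0^{28}$, because then $t-e_j\le2\log_2(2\mu/\mu_j)$.

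*Step 1: the accuracy needed for re-interpolation.* Let $b\le\beta\le b_0$, and put $H=2^{\beta+3}$, $J=6s\beta$, and $K=C_1s\beta$. Take the list of Lemma 2 at level $\beta$. Suppose that we have:

- (A) a function $g(w,u)$, bounded by $H$ everywhere, within $2H2^{-8K}$ of $\Phi$ at all $(\beta+1)$-regular points;
- (B) for each listed pair, a function $a(w)$ within $2^{-6s\beta}$ of $\Psi(w,\gamma)$ whenever $(w,\gamma)$ is $3\beta$-regular for $\Psi$.

Apply (6) to $g(w,\cdot)$ with the anchors $a(w)$. By Lemmas 2 and 3, the error at a $\beta$-regular point is at most $5A(2J+1)H2^{-K}$. Since $\Lambda\le2^{sb}$, we have $5A(2J+1)H\le2^{Cs\beta}$. Choose $C_1$ so that the error is at most $2^{-s\beta}$, and put $\kappa=8C_1+21$.

As $AJK=O(s^4\beta^4\Lambda)$, we can choose $C_2$ so that $Y:=M_0\Lambda$ bounds $8K$, the number of arguments of (6), and its degree in each argument.

*Step 2: single links.* A gate has no side variable. For (A), take the gate itself at $(\beta+1)$-regular points and $0$ elsewhere. For (B), take the exact values, or $0$ where they are undefined. Step 1 gives a $\beta$-approximant of degree at most $M_0\nu$. The operators $+,-,\times$ are exact. A quotient $y/z$ is approximated by $yz/(z^2+\epsilon)$ for sufficiently small $\epsilon>0$. So binary links have approximants of degree at most $2$ in each variable.

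*Step 3: splitting.* The case $t=0$ is the empty chain. Assume (8) for $t$, let the total weight be less than $2^{t+1}$, and put $\beta=b_{t+1}$.

Mark the first link at which the cumulative weight reaches half the total. Also mark the first link at which the cumulative product of valencies reaches $\sqrt\Lambda$. The unmarked links form at most three subchains, each of weight less than $2^t$ and fold number at most $\sqrt\Lambda$.

Compose the $b_t$-approximants of these subchains and of the marked links, and call the result $\widetilde\Phi$. Lemma 1, applied at level $3\beta$, bounds its error at $3\beta$-regular points by

$$
2^{(15-\kappa)s\beta}=2^{-8K-6s\beta}.
$$

Put $X_j=M_0^{14(t-e_j)}\Lambda^{14}\ge1$. There are at most five factors, each of degree at most $Y$ in its input. So (4) gives

$$
\deg_u\widetilde\Phi\le Y^5,\qquad\deg_{w_j}\widetilde\Phi\le Y^5X_j .
$$

Every inverse chain $\Psi$ inherits the weights and has fold number $1$. The same construction therefore gives a function $\widetilde\Psi$ with the same error and degree bounds.

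*Step 4: restoring the degree in the input.* The functions $a(w)=\widetilde\Psi(w,\gamma)$ satisfy (B). Let $\chi(y)=y/(1+(y/H)^{8K})$. Then $|\chi|\le H$ on $\mathbb R$, and $|\chi(y)-y|\le H2^{-8K}$ for $|y|\le H/2$. Hence $g=\chi\circ\widetilde\Phi$ satisfies (A). By Step 1, formula (6) is a $\beta$-approximant.

The anchors and sampled values do not involve $u$, so the degree in $u$ is at most $Y$. Each sampled value $g(w,a(w)+\rho i/K)$ has degree at most $Y^6X_j+Y^{11}X_j\le Y^{12}X_j$ in $w_j$. By (4), the approximant has degree at most

$$
Y^{14}X_j=M_0^{14(t+1-e_j)}\Lambda^{28}
$$

in $w_j$. This is (8) for $t+1$. ∎

*Remark 1 (Why depth disappears).* Composition alone would raise the degree in $u$ to a power at each level of the recursion. Step 4 resets it to $M_0\Lambda$. The degree in a side variable is then multiplied by only a polynomial factor at each of $O(\log s)$ levels.

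### 4.3 Degree Reduction for Trees

**Theorem 3 (Depth-independent rational approximation).** *A formula with at most $s$ operator nodes, $b$-gates, and fold number $\Lambda$ has a $b$-approximant of total degree at most $\Lambda^{60}(sb)^{C\log s}$.*

*Proof.* We use the heavy-path decomposition [22]. Let $n(v)$ be the number of operator nodes in the subtree at $v$. At each operator node, call one child with the largest value of $n$ *heavy*, and the other child, if any, *light*. Following heavy children partitions the operator nodes into chains. A route from a leaf to the root meets at most $1+\log_2s$ of these chains.

Give link $v$ the weight $\mu_v=1+n(\text{light child})$, or $\mu_v=1$ if it is unary. The weights on a chain sum to the value $n$ at its top node. Let $M$ be given by Lemma 4 at level $7b$.

Consider one chain. Let $\Lambda_v$ be the product of the valencies from link $v$ to the top of the chain, inclusive. For $i\ge0$, let block $i$ consist of the links with

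$$
M^{2^i}\le M\Lambda_v<M^{2^{i+1}}.
$$

Each block is a subchain. Replace it by its $7b$-approximant from Lemma 4, with $\mu=n$. After this is done on all chains, Lemma 1 shows that the composite is a $b$-approximant.

Block $i$ has fold number at most $M^{2^{i+1}-1}$, and hence degree at most $M^{2^{i+1}}$ in its input. If $v$ lies in block $i$, that fold number is at most $(M\Lambda_v)^2$. The input degrees of blocks $0,\dots,i$ have product at most $(M\Lambda_v)^4$. So the approximant of the whole chain has degree at most

$$
M^{\log_2(2n/\mu_v)}(M\Lambda_v)^{60}
$$

in the side variable of $v$. For the lowest link $v$, this also bounds the degree in the input.

Now fix a leaf. Let the chains on its route to the root have total weights $n_1\le\dots\le n_q$, and put $n_0=1$. The route enters the $i$-th chain at a link $v_i$ with $\mu_{v_i}\ge n_{i-1}$. Moreover, $\prod_i\Lambda_{v_i}\le\Lambda$. By (4), the degree in this leaf is at most

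$$
\prod_{i=1}^qM^{\log_2(2n_i/n_{i-1})}(M\Lambda_{v_i})^{60}\le M^{61q+\log_2s}\Lambda^{60}.
$$

Summing over the at most $s+1$ leaves proves the claim. ∎

### 4.4 Constant-Fitting Complexity

We return to a structure $T$ with tame operators, and abbreviate $p=p(T)$, $\Lambda=\Lambda(T)$, and $\Gamma=\Gamma(T)$. We use a loss that also penalizes leaving the windows:

$$
\pi_v(u)=\min\Big\{1,\frac{4\operatorname{dist}(u,U_v)}{\zeta}\Big\},\qquad
h_\theta(x,y)=\max\Big\{\ell(u_{\rm root},y),\ \max_v\pi_v(u_v)\Big\}.\tag{9}
$$

Then $\ell(f_{T,\theta}(x),y)\le h_\theta(x,y)\le1$. The first inequality is an equality when $x$ is not exceptional.

Theorem 3 applies only at regular points. Small random shifts remove this restriction.

**Lemma 5 (Randomized approximation).** *Let $0<\varepsilon\le1$. There are a random vector $\xi$ and rational functions $g_v(\theta,x,\xi)$, one for each node, of total degree at most $\Delta$, where $\log\Delta\le C\,\Gamma\log(e/\varepsilon)$, with the following property. Let $\widetilde h_\theta$ be (9) with each $u_v$ replaced by $g_v$. Then for every $(\theta,x,y)$,*

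$$
\Pr_\xi\big[\,|\widetilde h_\theta-h_\theta|>\varepsilon\,\big]\le\varepsilon .
$$

*Proof.* Let $k$ be the least integer such that $\eta=2^{-k}$ satisfies $\eta V^{6s}\le\varepsilon\zeta/8$. Put $b=\lceil C(Nk+\log\Lambda)\rceil$ with $C$ large. For each unary operator in $T$, take the partition of Definition 2. Replace the operator on each $k$-flat interval by its value at the midpoint.

We check that this gives a $b$-gate. Let $I$ be a remaining interval, of length $2r\le3V$. By (3), $|o'|$ varies by a factor of at most $81$ on $I$. As $I$ is not $k$-flat, $\eta/(243V)\le|o'|\le V^4$ there. For $u\in I$, the extension is univalent on $\mathbb D(u,r)$, so its inverse is univalent on $\mathbb D(o(u),r|o'(u)|/4)$. The distance from $o(u)$ to $\partial\, o(I)$ is at most $81r|o'(u)|$. Hence Definition 4 holds with $c_0=1/324$.

After each node $v$, including the leaves, add an independent shift $\xi_v$ that is uniform on $[-\eta,\eta]$. This gives a formula with at most $2s$ operator nodes and the same fold number. Write $\widetilde u_v$ for the value after the shift.

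For an internal node $v$, let $g_v$ be the $b$-approximant of $\widetilde u_v$ from Theorem 3, with the inputs and constants substituted at the leaves. For a leaf, let $g_v=u_v$. We obtain

$$
\log\Delta\le60\log\Lambda+C\log s\cdot\log(sb).
$$

The stated degree bound follows from $k\le C(s\log V+\log(1/\varepsilon))$ and $\log s\cdot\log(1+\log\Lambda)\le\log^2s+\log\Lambda$.

Fix $(\theta,x)$. Call $v$ *reached* if $\operatorname{dist}(u_{v'},U_{v'})\le\zeta/2$ for all proper descendants $v'$. This property does not depend on $\xi$. Expose the shifts at reached nodes from the leaves upwards. Declare failure if some $\widetilde u_v$ is within $2^{-b}$ of $0$ or of an endpoint of a piece of its parent.

When its arguments range over components of the sets $U_{v'}^+$, each original operator is bounded by $V^4$ and is $V^5$-Lipschitz in the maximum norm. Until a failure occurs, induction on the height gives

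$$
|\widetilde u_v-u_v|\le2\eta\sum_{i=0}^{\operatorname{height}(v)}V^{5i}\le\eta V^{6s}\le\varepsilon\zeta/8
$$

at reached nodes. In particular, the perturbed arguments of a reached node stay in the same components of $U_{v'}^+$, so its gate is defined.

Given the earlier shifts, $\widetilde u_v$ is uniform on an interval of length $2\eta$. The failure probability is therefore at most $s(2Nk\Lambda+1)2^{k-b}\le\varepsilon$. Without failure, the subformula at every reached internal node is evaluated at a $b$-regular point. Hence $|g_v-u_v|\le\varepsilon\zeta/4$ at all reached nodes.

If every $u_v$ is within $\zeta/2$ of $U_v$, then all nodes are reached and $|\widetilde h_\theta-h_\theta|\le\varepsilon$. Otherwise, a lowest node $v$ violating this condition is reached. Then $\pi_v(g_v)=\pi_v(u_v)=1$, and $\widetilde h_\theta=h_\theta=1$. ∎

Write $\mathfrak R_S(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i,y_i)$ for the empirical Rademacher complexity. We need two standard facts.

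- *Warren's bound* ([24], in the form given in [8]). A list of $n\ge p$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables has at most $(8e\Delta n/p)^p$ sign vectors in $\{-1,0,1\}^n$.
- *Dudley's integral* [5]. A $[0,1]$-valued class with empirical $L_2$ covering numbers $\mathcal N(\varepsilon)$ satisfies $\mathfrak R_S\le Cm^{-1/2}\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$.

**Theorem 4 (Fixed-structure bound).** *For every sample $S$,*

$$
\mathfrak R_S(\{h_\theta:\theta\in\mathbb R^p\})\le C\sqrt{p\,\Gamma/m}.
$$

*Proof.* The case $p=0$ is trivial. Otherwise we follow Dudley's extraction argument [6]. Fix $\varepsilon\in(0,1]$ and apply Lemma 5.

Each $\pi_v$ has total variation at most $2N$. The loss has variation at most $W$ on $[-2V,2V]$, and $\pi_{\rm root}=1$ outside that interval. Cut the domain of each of these functions into intervals on which it oscillates by at most $\varepsilon$. For fixed $(x,y,\xi)$, list the numerators of $g_v-t$, where $t$ runs over the corresponding cut points.

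This gives $n_0\le CsNW/\varepsilon$ polynomials in $\theta$ of degree at most $\Delta$, after padding to a common length. If $\theta$ and $\theta'$ give them the same signs, then $|\widetilde h_\theta-\widetilde h_{\theta'}|\le\varepsilon$.

Suppose that $h_{\theta_1},\dots,h_{\theta_Q}$ are pairwise more than $6\varepsilon$ apart in empirical $L_1$ distance. Draw $(x,y)$ uniformly from $S$, and draw $\xi$ independently. For $i\ne j$, Lemma 5 gives

$$
6\varepsilon<\mathbb E|h_{\theta_i}-h_{\theta_j}|\le3\varepsilon+2\varepsilon+\Pr[\text{the signs at }\theta_i\text{ and }\theta_j\text{ differ}].
$$

Take $n=p+\lceil2\varepsilon^{-1}\log Q\rceil$ independent draws. Since $\binom Q2e^{-\varepsilon n}<1$, some outcome separates all pairs. Warren's bound gives $Q\le(8e\Delta n_0n/p)^p$. With $t=p^{-1}\log Q$, this implies

$$
t\le\log(16e\Delta n_0/\varepsilon)+\log(1+t).
$$

Hence $\log Q\le Cp\,\Gamma\log(e/\varepsilon)$.

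A maximal separated set is a cover, and $\|h-h'\|_2^2\le\|h-h'\|_1$ for $[0,1]$-valued functions. Thus $\log\mathcal N(\varepsilon)\le Cp\,\Gamma\log(e/\varepsilon)$, and Dudley's integral completes the proof. ∎

### 4.5 Proof of the Main Theorem

Fix $T\in\mathcal T$. The Rademacher bound for $[0,1]$-valued classes [16, Theorem 3.3] states that, with probability at least $1-\delta/|\mathcal T|$, all $\theta$ satisfy

$$
\mathbb E\,h_\theta\le\frac1m\sum_{i=1}^mh_\theta(x_i,y_i)+2\,\mathbb E_S\mathfrak R_S(\{h_\theta\})+\sqrt{\frac{\log(|\mathcal T|/\delta)}{2m}}.
$$

The left side is at least $L(f_{T,\theta})$. The empirical mean is at most $\widehat L_S(f_{T,\theta})+\widehat E_S(T,\theta)$. Theorem 4 and a union bound over $\mathcal T$ prove Theorem 1. ∎

*Proof of Corollary 1.* In (a), every subtree of a predictor in $\mathcal F_{s,D}(R)$ belongs to the same class. So all node values have modulus at most $B$, and every argument of $\exp$ is at most $\log B$. No input is exceptional.

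In (b), each unary operator satisfies $|o(u)|\le\max(1,|u|)$. By induction, a subtree with $n$ nodes has modulus at most $R^n$. Apply Theorem 1 with $V=R^s$, $W=2$, and $\Lambda(T)=2^{D_T}$. ∎

### 4.6 Proof of the Lower Bound

We use bit extraction, as in [2,12]. Let $\mathsf t(u)=1-|2u-1|$ be the tent map on $[0,1]$, and let $\mathsf t^j$ be its $j$-th iterate.

*The structure.* Let $\psi(0)=0$, and let $\psi$ be continuous with slopes $1,\frac12,1,\frac12,\dots$ on $2^j$ equal subintervals of $[0,1]$. The maps

$$
u\mapsto a-\varrho(a-u),\qquad u\mapsto a+2\varrho(u-a)
$$

are the identity below $a$, and have slopes $\frac12$ and $2$ above $a$. Introducing the breakpoints from left to right expresses $\psi$ as a composition of $2^j-1$ such maps. Comparing slopes gives

$$
\mathsf t^j(u)=2^{j+2}\big(\psi(u)-\tfrac34u\big),\qquad u\in[0,1].
$$

This expression reads $u$ twice, has $O(2^j)$ further nodes, and uses only operators of valency $1$.

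Start from a balanced tree for $\langle\theta,x\rangle$. Apply this expression $k$ times, and then apply $1-|2u-1|$ a further $n$ times. The resulting structure has the stated size, fold number, and depth. With $l=jk+n$, it computes $\mathsf t^l(\langle\theta,x\rangle)$ whenever $\langle\theta,x\rangle\in[0,1]$.

*Shattering.* Let $\mathbf e_a$ denote the coordinate vectors. Consider the $q=p(\lfloor l/2\rfloor+1)$ inputs

$$
x_{a,i}=2^{2i-l}\mathbf e_a,\qquad1\le a\le p,\quad0\le i\le\lfloor l/2\rfloor .
$$

For $\theta\in[0,1]^p$, all node values at these inputs have modulus at most $2^{j+2}$. Since $\mathsf t(u/2)=u$ on $[0,1]$, the prediction at $x_{a,i}$ is $\mathsf t^{2i}(\theta_a)$.

The map $\mathsf t^2$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Choosing preimages backwards, we can place each of the $q$ predictions in either interval at will.

*The gap.* Let $x$ be uniform on these inputs, and let $y$ be independent and uniform on $\{0,1\}$. Every $f=f_{T,\theta}$ with $\theta\in[0,1]^p$ has $L(f)=\frac12$. With $\sigma_i=2y_i-1$,

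$$
L(f)-\widehat L_S(f)=\frac1m\sum_{i=1}^m\sigma_i\big(f(x_i)-\tfrac12\big).
$$

The supremum over $\theta$ is at least $\frac1{4m}\sum_z|S_z|$, where $z$ runs over the $q$ inputs and $S_z=\sum_{i:x_i=z}\sigma_i$.

Put $\mu=m/q\ge1$. Then $\mathbb ES_z^2=\mu$ and $\mathbb ES_z^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|S_z|\ge\sqrt\mu/2$. The expected supremum is therefore at least $\frac18\sqrt{q/m}$. Since $q\ge p(l+1)/2$, Theorem 2 follows. ∎

## 5 Connecting the Generalization Bound to GP Practice

We now interpret common design choices through the terms of (2).

### 5.1 Structure-Selection Term

*Parsimony pressure.* The structure-selection term no longer carries the factor $B$. For trees without folds, and with $\log V$ polynomial in $s$, both complexity terms are $\sqrt{s/m}$ up to logarithms. Node count is then a nearly correct measure of worst-case capacity, even if the constants are optimized to unlimited precision.

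*Larger vocabularies.* The analytic quotient $u/\sqrt{1+w^2}$ [18] is a composition of the operators treated above. Binary maxima and minima are also covered, through

$$
\max(u,w)=w+\mathrm{ReLU}(u-w),\qquad\min(u,w)=w-\mathrm{ReLU}(w-u).
$$

If the smaller operand is always the one duplicated, induction shows that the expanded tree has at most $3s^2$ nodes. Since Theorem 1 allows tied constants, it applies to the expanded tree with the same $p$ and $\Lambda$, and $\Gamma$ grows by only a constant factor.

### 5.2 Constant-Fitting Term

*Depth limits.* Depth affects this term only through the fold number. A nested absolute value or square adds at most $\log2$ to $\Gamma$, whereas a nested $\tanh$ adds nothing beyond its effect on $s$ and $V$. This supports limiting the nesting of non-monotone operators separately from the total depth.

*Interval arithmetic.* Interval methods [10] certify ranges over the whole input domain. For a bounded loss, Theorem 1 needs only the ranges on the training inputs. For the operators of Proposition 1, the range can be chosen after fitting. Applying the theorem with $V=2^{2^i}$ and confidence parameter $\delta/(i(i+1))$, for $i\ge1$, adds only $2\log(i+1)$ to $\log(1/\delta)$. The cost $\log\log V$ is essentially the number of exponent bits needed to hold the intermediate values.

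### 5.3 Summary and Implications

For tame operators, high sensitivity does not by itself give a tree high capacity. The bound instead directs attention to three quantities that are easy to record during the search: the number of constants, the fold number, and the range of intermediate values.

## 6 Conclusion

We proved a generalization bound for GP-based SR that needs no sensitivity assumption. It is nearly linear in the tree size for monotone unary operators, and it gives the correct order of the additional cost of nested folds. The proof rests on a rational approximation whose degree is polynomial in the fold number and quasi-polynomial in the size.

The analysis has limitations. It requires tame operators, whereas (1) permits any vocabulary that satisfies its global assumptions. We have not optimized the absolute constants. Earlier estimates can be smaller in particular cases, such as purely arithmetic trees [8], classes with small $RG$ [15], or towers of exponentials with enormous intermediate values [9].

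Two questions remain open. The first is whether fold-free trees without tied constants need $s\log s$ samples, $s\log^2s$, or something in between. The second is whether the dependence on $\log\log V$ can be removed for $\exp$ and $\log$ while keeping a nearly linear bound.
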